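# Controllability of Stochastic Control Systems with Proportional Delay: A Weighted Kalman Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear Itô systems with constant coefficients and one Brownian motion, in which the controls at times $t$ and $at$ act on both drift and diffusion. The state enters only the drift, without delay, and the present control enters the diffusion through a surjective matrix. Without delay, exact, null and approximate controllability coincide for such systems. We show that the delay separates all three, and we characterize the first two by Kalman conditions. For the third we introduce a Kalman condition in which matrices carry real weights and only products of nonpositive total weight count. It is always sufficient, and it is necessary under a nonresonance assumption that holds for almost all coefficients. At resonance a positive minimal control time can appear. For the scalar system with a deterministic time-varying delay in state and control, vanishing only at time zero, we compute the least terminal mean square.

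## 1. Introduction

Fix $a\in(0,1)$ and $T>0$, and let $(\mathcal F_t)$ be the augmented filtration of a one-dimensional Brownian motion $W$. Our object is the system

$$dX_t=(AX_t+Cu_t+Pu_{at}+\bar Cv_t+\bar Pv_{at})\,dt+(u_t+Nu_{at}+\bar Nv_{at})\,dW_t,\qquad X_0=x.\tag{1.1}$$

Here $X_t,u_t\in\mathbb R^n$ and $v_t\in\mathbb R^k$, with $k=0$ allowed. The matrices are real and constant. The controls $(u,v)$ are progressively measurable and square integrable on $[0,T]\times\Omega$. If the present control enters the diffusion through any surjective matrix, a change of basis in the control space gives this form.

The system is *exactly* (respectively *approximately*) *controllable* if, for each $x$, the terminal states fill (respectively are dense in) $L^2(\mathcal F_T;\mathbb R^n)$. Put

$$\mathcal N_T=\{x:\ X_T=0\text{ for some control}\},\qquad \mathcal K_T=\{x:\ \inf E|X_T|^2=0\}.$$

The system is *null controllable* if $\mathcal N_T=\mathbb R^n$.

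Li and Han [1] study the maximum principle for time-varying delays. They apply it to a scalar linear quadratic problem whose diffusion contains $Hu_t+Nu_{at}$. This delay vanishes at $t=0$, so no initial path of the control is prescribed, and the control can cancel its own noise. Indeed, if $H+Na^\mu=0$, then $u_t=\operatorname{Re}t^\mu$ makes that term vanish, and it is square integrable when $N^2>aH^2$. We ask what this cancellation does to controllability.

Without delay, Peng [2] found the rank condition for exact controllability. Liu and Peng [3] and Wang et al. [4] treat variable coefficients. Buckdahn et al. [5] and Goreac [6] characterize approximate controllability. Recently Lü and Wang [7] completed the constant-coefficient theory, for any rank and any number of Brownian motions. They prove that null and approximate controllability are equivalent, are independent of $T$, and require a control direction that acts on the drift but not on the diffusion. In the surjective case both are equivalent to exact controllability.

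With delay, Klamka [8] treats variable input delays when the noise is not controlled. Xu and Zhang [9] give sufficient Gramian conditions in discrete time, with the delay in the drift. Power laws with logarithmically periodic factors are classical for deterministic pantograph equations [10]. We know of no controllability criterion for a vanishing control delay in the diffusion.

We show that each of the four conclusions quoted from [7] can fail for (1.1), and we determine what replaces them. There are three explicit subspaces $\mathcal V,\mathcal S,\mathcal W$, independent of $T$. Exact controllability means $\mathcal V=\mathbb R^n$, and $\mathcal N_T=\mathcal V+\mathcal S$. Under a nonresonance assumption, $\mathcal K_T=\mathcal V+\mathcal W$. The space $\mathcal V$ extends Peng's, and $\mathcal S$ comes from controls that make no noise. The space $\mathcal W$ records a less direct effect: a strong cancellation in one direction can pay for a limited number of steps through the noise into other directions.

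Section 2 removes the delay, by combining a reduction in the style of Artstein [11] with the backward equation and Gramian method of [2, 3]. Section 3 proves the three criteria. Section 4 treats the scalar equation of [1], with all eight coefficients present and constant, and with a deterministic time-varying delay.

## 2. Reduction to an equation without delay

Throughout, $\eta$ is a real row vector, and $K$ is a constant that may change from line to line. Put $\Delta=P-CN$ and

$$G_0=C,\quad G_j=\Delta(-N)^{j-1}\ (j\ge1),\qquad \bar G_0=\bar C,\quad \bar G_1=\bar P-C\bar N,\quad \bar G_j=-G_{j-1}\bar N\ (j\ge2).$$

For $J\ge0$ define the entire functions

$$g_J(t)=\sum_{j=0}^Ja^{-j}e^{-At/a^j}G_j,\qquad \beta_J(t)=\sum_{j=0}^Ja^{-j}e^{-At/a^j}\bar G_j,\qquad \gamma_J(t)=g_J(t)e^{At}.$$

Let $g,\beta,\gamma$ equal $g_J,\beta_J,\gamma_J$ on $I_J=(a^{J+1}T,a^JT]$. They are bounded away from $t=0$. Shifting the summation index gives, for $0<t\le T$,

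$$ag(at)=ae^{-Aat}C+e^{-At}P-g(t)N,\qquad a\beta(at)=ae^{-Aat}\bar C+e^{-At}\bar P-g(t)\bar N.\tag{2.1}$$

Given a control, set $Z_s=e^{-As}(u_s+Nu_{as}+\bar Nv_{as})$ and

$$Y_s=e^{-As}X_s+\int_{as}^s\big[(g(t)-e^{-At}C)u_t+(\beta(t)-e^{-At}\bar C)v_t\big]dt.\tag{2.2}$$

For $s>0$ let $d\Phi_{s,t}=-\Phi_{s,t}\gamma(t)dW_t$ with $\Phi_{s,s}=I$. This process is independent of $\mathcal F_s$ and has the orthogonal expansion

$$\Phi_{s,t}=I+\sum_{p\ge1}(-1)^p\int_{s<t_1<\dots<t_p<t}\gamma(t_1)\cdots\gamma(t_p)\,dW_{t_1}\cdots dW_{t_p}.\tag{2.3}$$

Hence $\Gamma(s)=E[\Phi_{s,T}\Phi_{s,T}^\top]$ satisfies

$$\Gamma(s)=I+\int_s^T\gamma(t)\Gamma(t)\gamma(t)^\top dt.\tag{2.4}$$

It increases as $s\downarrow0$. Let $\mathcal B_T$ be the subspace of rows $\eta$ with $\sup_{s>0}\eta\Gamma(s)\eta^\top<\infty$.

**Lemma 2.1** On $(0,T]$ we have

$$dY_t=(\gamma(t)Z_t+\beta(t)v_t)dt+Z_tdW_t,\qquad Y_T=e^{-AT}X_T,\tag{2.5}$$

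$$E^{\mathcal F_s}[\Phi_{s,T}Y_T]=Y_s+E^{\mathcal F_s}\int_s^T\Phi_{s,t}\beta(t)v_t\,dt.\tag{2.6}$$

For $s>0$, every square integrable adapted pair $(Z,v)$ vanishing on $[0,s]$ comes from a control vanishing on $[0,s]$, and then $Y_s=x$.

***Proof:*** By (2.1), the integral in (2.2) has derivative

$$(g-e^{-As}C)u_s+(\beta-e^{-As}\bar C)v_s-(e^{-As}P-gN)u_{as}-(e^{-As}\bar P-g\bar N)v_{as},$$

where $g,\beta$ are evaluated at $s$. Adding $d(e^{-As}X_s)$ gives the equation in (2.5). The integrand in (2.2) vanishes on $I_0$, which gives $Y_T$. Itô's formula for $\Phi_{s,t}Y_t$ gives (2.6). Finally, $u_t=e^{At}Z_t-Nu_{at}-\bar Nv_{at}$ determines $u$ on $(s,T]$ in finitely many steps. ∎

Let $\mathcal V_{-1}=0$. Let $\mathcal V_J$ be the smallest subspace that contains $\mathcal V_{J-1}$ and the columns of all $A^m\bar G_J$, and is invariant under $\gamma_J(t)$ for all real $t$. Equivalently, $\mathcal V_J$ is spanned by the columns of

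$$\gamma_{J_1}(t_1)\cdots\gamma_{J_p}(t_p)\beta_{J_{p+1}}(t_{p+1}),\qquad p\ge0,\quad J\ge J_1\ge\dots\ge J_{p+1}\ge0,\quad t_i\in\mathbb R.$$

Put $\mathcal V=\bigcup_J\mathcal V_J$. The sequence is eventually constant, so $\gamma(t)\mathcal V\subset\mathcal V$ for small $t$. By (2.3) and analyticity in each $t_i$, the Gramian

$$\mathcal Q_J=E\int_s^T\Phi_{s,t}\beta(t)\beta(t)^\top\Phi_{s,t}^\top dt,\qquad s=a^{J+1}T,$$

has range $\mathcal V_J$. For the same reason,

$$\eta\mathcal V=0\iff \eta\Phi_{s,t}\beta(t)=0\ \text{ for every } s>0\text{ and a.e. }t>s.\tag{2.7}$$

Let $\mathcal R$ be the space of values of $e^{-AT}X_T$ when $x=0$. Identifying vectors with constant random variables, we have $\mathcal N_T=\mathcal R\cap\mathbb R^n$ and $\mathcal K_T=\overline{\mathcal R}\cap\mathbb R^n$.

**Lemma 2.2** (a) Let $s=a^{J+1}T$ and $\zeta\in L^2(\mathcal F_T;\mathbb R^n)$. If $E^{\mathcal F_s}[\Phi_{s,T}\zeta]\in\mathcal V_J$ a.s., then $\zeta\in\mathcal R$.

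(b) The annihilator of $\mathcal K_T$ is $\mathcal O_T=\{\eta\in\mathcal B_T:\eta\mathcal V=0\}$, and $\overline{\mathcal R}$ has codimension $\dim\mathcal O_T$.

***Proof:*** (a) By independence and the conditional Cauchy–Schwarz inequality, $E^{\mathcal F_s}[\Phi_{s,T}\zeta]=\mathcal Q_Jy$ for some $y\in L^2(\mathcal F_s;\mathbb R^n)$. The process $v_t=\beta(t)^\top\Phi_{s,t}^\top y$ is square integrable on $[s,T]$. On this interval (2.5) is a linear backward equation with bounded coefficients, so it has a square integrable solution $(Y,Z)$ with $Y_T=\zeta$. Formula (2.6) gives $Y_s=0$, and Lemma 2.1 supplies the control.

(b) Let $\xi$ be a square integrable random row, and write $M_t=E^{\mathcal F_t}\xi=\eta+\int_0^t\mu\,dW$. For $x=0$ and a control vanishing near $0$,

$$E[\xi Y_T]=E\int_0^T\big[(M_t\gamma(t)+\mu_t)Z_t+M_t\beta(t)v_t\big]dt.$$

Such controls are dense. By Lemma 2.1, $\xi$ therefore annihilates $\mathcal R$ exactly when $\mu=-M\gamma$ and $M\beta=0$ a.e. The first condition says that $M_t=M_s\Phi_{s,t}$ for $0<s<t$.

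Suppose both conditions hold, and let $\mathcal G_s$ be generated by the increments of $W$ on $[s,T]$. Then $E[M_t\mid\mathcal G_s]=\eta\Phi_{s,t}$, so $\eta\mathcal V=0$ by (2.7). As $s\downarrow0$, the fields $\mathcal G_s$ increase to $\mathcal F_T$ up to null sets. Hence $\eta\Phi_{s,T}\to\xi$ in $L^2$. Thus $\eta\in\mathcal O_T$, and $\eta$ determines $\xi$.

Conversely, let $\eta\in\mathcal O_T$. As $s$ decreases, $\eta\Phi_{s,T}$ is an $L^2$-bounded $\mathcal G_s$-martingale. Its limit $\xi$ has $M_t=\lim_{s\to0}\eta\Phi_{s,t}$, which satisfies both conditions. So $\xi\mapsto E\xi$ is a bijection from the annihilator of $\mathcal R$ onto $\mathcal O_T$. This proves (b). ∎

## 3. The Kalman conditions

Let $\mathcal E^+$ be the real spectral subspace of $N$ for the eigenvalues with $|\lambda|>\sqrt a$, and put

$$\mathcal S=\sum_{m=0}^{n-1}A^m\Delta\,\mathcal E^+.$$

Let $G(w)=(C+wP)(I+wN)^{-1}=\sum_jG_jw^j$, and define the rational matrix functions

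$$\Lambda_m(z)=\frac1{1-a^{m+1/2}z}\sum_{l=0}^m\binom ml(-A)^{m-l}\,G(a^{l-1/2}z)\,A^l,\qquad m\ge0.$$

Their poles have order at most $n+1$. They lie in the set $\mathcal P$ of points $a^{-l-1/2}$ and $-a^{1/2-l}/\lambda$, where $l\ge0$ and $\lambda\ne0$ is an eigenvalue of $N$. Every disc contains only finitely many points of $\mathcal P$. Write the principal part of $\Lambda_m$ at $b\in\mathcal P$ as

$$\sum_{d=0}^nL_{m,b,d}\,(1-z/b)^{-d-1}.$$

Each nonzero $L_{m,b,d}$ is called a *letter*. Its *weight* is the real number $c$ with $|b|=a^{-c/2}$. The possible weights are

$$2l+1\qquad\text{and}\qquad 2l-1+\frac{2\log|\lambda|}{\log a}.\tag{3.1}$$

A *word* $w$ is a product of letters, and its weight $c(w)$ is the sum of their weights. Let $\mathcal W\subset\mathbb R^n$ be spanned by the real and imaginary parts of the columns of all nonempty words with $c(w)\le0$. The nonresonance assumption is:

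**(NR)** Every nonempty word of weight exactly $0$ is a nilpotent matrix.

**Theorem 3.1** For system (1.1) and every $T>0$ the following hold.

1. The system is exactly controllable if and only if $\mathcal V=\mathbb R^n$.
2. $\mathcal N_T=\mathcal V+\mathcal S$.
3. The closure of the set of states reachable from $0$ has codimension $n-\dim\mathcal K_T$ in $L^2(\mathcal F_T;\mathbb R^n)$. In particular, approximate controllability is equivalent to $\mathcal K_T=\mathbb R^n$.
4. $\mathcal K_T\supset\mathcal V+\mathcal W$, with equality under (NR). If instead all poles of all $\Lambda_m$ are simple, equality holds for sufficiently small $T$.

**Remark 3.2** By (3.1), a nonempty word of weight $0$ can exist only if some nonempty product of moduli of eigenvalues of $N$ is an integer power of $\sqrt a$. This happens at only countably many points of each ray $\{tN:t>0\}$. So (NR) holds for almost every $N$, whatever the other matrices are.

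If the spectral radius of $N$ is less than $\sqrt a$, all weights are positive and $\mathcal S=\mathcal W=0$. The three notions then coincide. If $P,\bar P,N,\bar N$ vanish, $\mathcal V$ is the smallest subspace invariant under $A$ and $C$ that contains the columns of $\bar C$. This is Peng's condition [2].

We use the following elementary fact several times.

**(E)** Let $b_1,\dots,b_l$ be distinct with $|b_i|\ge1$, and let $\pi_i$ be polynomials with coefficients in a normed space. If $\sum_i\pi_i(j)b_i^j\to0$ as $j\to\infty$, then all $\pi_i$ vanish.

Indeed, a suitable product of the operators $f(j)\mapsto f(j+1)-b_if(j)$ isolates the leading coefficient of any chosen $\pi_i$.

**Lemma 3.3** Put $\phi_J(r)=a^{J/2}\gamma_J(a^Jr)$. The functions $\psi_{b,d}(r)=\sum_m L_{m,b,d}\,r^m/m!$ are entire. If the circle $|z|=R$ avoids $\mathcal P$, then, uniformly for bounded $r$,

$$\phi_J(r)=\sum_{b\in\mathcal P,\,|b|<R}\ \sum_{d=0}^n\binom{J+d}{d}b^{-J}\psi_{b,d}(r)+O(R^{-J}).\tag{3.2}$$

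For $J\ge n$, the matrix $\phi_J(r)$ lies in the complex span of the letters.

***Proof:*** Differentiating the definition of $\gamma_J$ gives

$$\phi_J^{(m)}(0)=\sum_{j=0}^Ja^{(J-j)(m+1/2)}\sum_{l=0}^m\binom ml a^{j(l-1/2)}(-A)^{m-l}G_jA^l.$$

This is the coefficient of $z^J$ in $\Lambda_m$. On a compact set avoiding $\mathcal P$ we have $|\Lambda_m|\le K(1+2|A|)^m$, with $K$ independent of $m$. Cauchy's formula gives a bound of the same form for $L_{m,b,d}$ at each fixed $b$.

Apply the residue theorem to $z^{-J-1}\Lambda_m(z)$ on $|z|\le R$, multiply by $r^m/m!$, and sum over $m$. This gives (3.2). The polynomial part of $\Lambda_m$ has degree less than $n$, so partial fractions give the last assertion. ∎

**Lemma 3.4** If $\eta\in\mathcal B_T$, then $\eta\mathcal W=0$.

***Proof:*** Fix $p\ge1$. For $\mathbf J=(J_1,\dots,J_p)$ with $J_1>\dots>J_p\ge0$, consider

$$F(\mathbf J)=\eta\,\phi_{J_1}(r_1)\cdots\phi_{J_p}(r_p)\in L^2(I_0^p).$$

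Its squared norm is the integral of $|\eta\gamma(t_1)\cdots\gamma(t_p)|^2$ over $I_{J_1}\times\dots\times I_{J_p}$. These boxes are disjoint and lie in $\{t_1<\dots<t_p\}$. By (2.3) the squared norms are summable. Thus $F(\mathbf J+j\mathbf 1)\to0$ as $j\to\infty$, where $\mathbf 1=(1,\dots,1)$.

Choose $\rho\in(0,1)$ smaller than every $|b|$, $b\in\mathcal P$, and choose $R$ with $R\rho^{p-1}>1$. Insert (3.2) in each factor of $F(\mathbf J+j\mathbf 1)$. The terms containing a remainder tend to $0$, and so do those with $|b_1\cdots b_p|>1$. The other terms form $F_0(\mathbf J+j\mathbf 1)$, where

$$F_0(\mathbf J)=\sum_{|b_1\cdots b_p|\le1}\ \sum_{d_1,\dots,d_p}\Big[\prod_{i=1}^p\binom{J_i+d_i}{d_i}b_i^{-J_i}\Big]\,\eta\,\psi_{b_1,d_1}(r_1)\cdots\psi_{b_p,d_p}(r_p).$$

By the choice of $R$, this finite sum includes every tuple from $\mathcal P$ with $|b_1\cdots b_p|\le1$. Fact (E), applied in $j$, gives $F_0(\mathbf J)=0$.

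The bracketed functions are linearly independent on $\{J_1>\dots>J_p\ge0\}$, as one sees by varying first $J_1$, then $J_2$, and so on. Hence every product $\eta\psi_{b_1,d_1}\cdots\psi_{b_p,d_p}$ in the sum vanishes. Its Taylor coefficients vanish too. So $\eta$ annihilates every word of length $p$ and nonpositive weight. ∎

**Lemma 3.5** Let $\eta\mathcal W=0$. Under (NR), $\eta\in\mathcal B_T$ for every $T$. If all poles are simple, $\eta\in\mathcal B_T$ for small $T$.

***Proof:*** Assume $\eta\neq0$.

*Step 1: a finite alphabet.* Run through the weights in increasing order. At each weight, add letters so as to obtain a basis of the span of all letters met so far. This selects at most $n^2$ letters $L_i$, with weights $c_i$. By Lemma 3.3,

$$\gamma(t)=\sum_if_i(t)L_i\qquad(0<t\le a^nT).$$

The $i$th coordinate functional vanishes on all letters of weight less than $c_i$. Extend it linearly to all matrices and apply it to (3.2). For every $\varepsilon>0$ this yields

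$$|f_i(t)|^2\le K(t/T)^{c_i-1-\varepsilon}.\tag{3.3}$$

If all poles are simple, we may take $\varepsilon=0$ and $K$ independent of $T\le1$. From now on, words use only the $L_i$.

*Step 2: a gap in the weights.* For a complex row $\zeta$ put

$$\nu(\zeta)=\inf\{c(w):\zeta w\ne0\}.$$

The empty word is allowed, with weight $0$, and $\nu(0)=+\infty$. Then $\nu(\eta)=0$, and $\nu\le0$ on nonzero rows. Also

$$\nu(\zeta L_i)\ge\nu(\zeta)-c_i,\qquad \nu(\zeta+\zeta')\ge\min(\nu(\zeta),\nu(\zeta')).$$

Hence $\nu>-\infty$ on the span $\mathcal U$ of all rows $\eta w$. The sets $\{\nu\ge c\}$ are nested subspaces, so $\nu$ takes at most $n$ values on $\mathcal U\setminus\{0\}$.

For $\zeta\in\mathcal U$ with $\zeta L_i\ne0$, call $c_i+\nu(\zeta L_i)-\nu(\zeta)$ the *slack* of the step $\zeta\to\zeta L_i$. Slacks are nonnegative and take finitely many values. Let $w$ have length $p\ge1$, with $\eta w\ne0$. Reading $w$ from left to right, starting from $\eta$, we find

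$$c(w)=(\text{sum of the }p\text{ slacks})+(-\nu(\eta w)).$$

All summands belong to a fixed finite set of nonnegative numbers, and $c(w)>0$ because $\eta\mathcal W=0$. Let $\delta>0$ be a lower bound for the positive members of that set. Then

$$c(w)\ge\delta.\tag{3.4}$$

Now assume (NR). Levitzki's theorem states that a multiplicative semigroup of nilpotent complex $n\times n$ matrices is simultaneously triangularizable [12, Chapter 2]. So any product of $n$ nonempty words of weight $0$ vanishes.

Suppose that $n^2$ consecutive steps of $w$ had slack $0$. Among the $n^2+1$ corresponding values of $\nu$, one would occur at least $n+1$ times. The $n$ subwords between successive occurrences would have weight $0$, forcing $\eta w=0$. Hence every block of $n^2$ steps contains a positive slack, and

$$c(w)\ge\delta\max(1,\lfloor p/n^2\rfloor)\ge\frac{\delta p}{2n^2}.\tag{3.5}$$

*Step 3: summation.* Let $\Sigma_p$ be the integral of $|\eta\gamma(t_1)\cdots\gamma(t_p)|^2$ over $0<t_1<\dots<t_p<a^nT$. Expand the product, use (3.3), and integrate in the order $t_1,\dots,t_p$. Provided the denominators are positive, we get

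$$\Sigma_p\le(KT)^p\sum_{\eta L_{i_1}\cdots L_{i_p}\ne0}\ \prod_{j=1}^p\frac1{c_{i_1}+\dots+c_{i_j}-j\varepsilon}.$$

The bounds of Step 2 apply to every prefix of a word in this sum.

Under (NR), take $\varepsilon=\delta/(4n^2)$. Then (3.5) gives $\Sigma_p\le K^p/p!$. With simple poles, take $\varepsilon=0$. Then (3.4) gives $\Sigma_p\le(KT)^p$, with $K$ independent of $T\le1$. In both cases of the lemma $\sum_p\Sigma_p<\infty$. Finally, for $s<a^nT$,

$$\eta\Gamma(s)\eta^\top\le|\Gamma(a^nT)|\Big(|\eta|^2+\sum_p\Sigma_p\Big).\qquad∎$$

**Lemma 3.6** $\mathcal N_T=\mathcal V+\mathcal S$.

***Proof:*** *Sufficiency.* Lemma 2.2(a), with constant $\zeta$, gives $\mathcal V\subset\mathcal N_T$.

For $f\in L^2(I_0;\mathcal E^+)$, take $v=0$ and $u_{a^Jr}=(-N)^{-J}f(r)$ for $r\in I_0$, with inverses taken on $\mathcal E^+$. This control is square integrable by the definition of $\mathcal E^+$. It satisfies $u_t+Nu_{at}=0$ and $Cu_t+Pu_{at}=\Delta u_{at}$. For $x=0$, summing a geometric series in $J$ gives

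$$e^{-AT}X_T=\int_0^Te^{-At}\Delta u_{at}\,dt=-\int_{I_0}\sum_{m\ge0}\frac{(-rA)^m}{m!}\,\Delta\,(N+a^{m+1}I)^{-1}f(r)\,dr.$$

A row annihilating all these vectors annihilates every $A^m\Delta\mathcal E^+$. Hence $\mathcal S\subset\mathcal N_T$.

*Necessity.* Let a control steer $x$ to $0$. By (2.6) and (2.7), $Y_s\in\mathcal V$ for all $s>0$. Taking quadratic variations gives $Z_s\in\mathcal V$ a.e. From now on replace $u,v,Z$ by their expectations.

Fix $\eta$ with $\eta(\mathcal V+\mathcal S)=0$; in particular $\eta\beta=0$. Put $u^J(r)=a^{J/2}u_{a^Jr}$, so that $u^J\to0$ in $L^2(I_0)$. Letting $s=a^JT\to0$ in (2.2) gives

$$\eta x=-\lim_{J\to\infty}\int_{I_0}a^{J/2}\eta g(a^Jr)\,u^J(r)\,dr.\tag{3.6}$$

Let $U=-N/\sqrt a$, and let $\Pi$ be its spectral projection for the unit circle. By the definition of $g$,

$$a^{J/2}\eta g(a^Jr)=O(a^{J/2})+\sum_{i=0}^{J-1}a^{(i-1)/2}\eta e^{-Aa^ir}\Delta U^{J-1-i}.$$

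The part of the sum belonging to $\mathcal E^+$ vanishes because $\eta\mathcal S=0$. The part belonging to the open unit disc decays exponentially. On the range of $\Pi$, positive and negative powers of $U$ grow at most polynomially. Thus, uniformly on $I_0$,

$$a^{J/2}\eta g(a^Jr)=h(r)U^J+o(1),\qquad h(r)=\sum_{i\ge0}a^{(i-1)/2}\eta e^{-Aa^ir}\Delta U^{-1-i}\Pi.\tag{3.7}$$

Let $\mathcal H=\{y:h(r)U^Jy=0\text{ for all }r\in I_0,\ J\ge0\}$. This space is $U$-invariant and contains $\ker\Pi$. We claim that it also contains $\mathcal V$ and the range of $\bar N$.

For $y\in\mathcal V$ and small $t$ we have $\eta g(t)e^{At}y=0$, while $e^{At}-I=O(a^J)$ on $I_J$. For $y$ in the range of $\bar N$, the function $\eta g(t)y$ is bounded, by (2.1) and $\eta\beta=0$. In both cases (3.7) gives $h(r)U^Jy\to0$, and (E) proves the claim.

Use hats for classes in $\mathbb R^n/\mathcal H$. The induced map $\hat U$ has its spectrum on the unit circle. The identity $u_t+Nu_{at}+\bar Nv_{at}=Z_t+(e^{At}-I)Z_t$ becomes

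$$\hat u^J-\hat U\hat u^{J+1}=O(a^J)\quad\text{in }L^2(I_0).$$

So $\hat U^J\hat u^J$ converges exponentially fast to some $\hat y$, and therefore $\hat u^J-\hat U^{-J}\hat y\to0$. Since $\hat u^J\to0$, fact (E) gives $\hat y=0$. As $h(r)$ vanishes on $\mathcal H$, we obtain $hU^Ju^J\to0$ in $L^2(I_0)$. Now (3.6) and (3.7) give $\eta x=0$. ∎

We now finish the proof of the theorem. Assertion 2 is Lemma 3.6, and assertion 3 is Lemma 2.2(b). Assertion 4 follows from Lemmas 2.2(b), 3.4 and 3.5, the last applied to a basis of the annihilator of $\mathcal W$. If $\mathcal V=\mathbb R^n$, Lemma 2.2(a) gives exact controllability.

Conversely, suppose that the system is exactly controllable and that $\eta\mathcal V=0$ for some $\eta\ne0$. Let $s$ be small, and put

$$\zeta=(\eta\Phi_{s,T})^\top,\qquad D(s)=|\eta|^2+\int_s^{s/a}|\eta\gamma(t)|^2dt.$$

By the open mapping theorem, a control of norm at most $K\|\zeta\|$ gives $Y_T=\zeta$ from $x=0$, with $K$ independent of $s$. By (2.1), $\int_{as}^s|\eta g|^2\le KD(s)$. Hence (2.6), (2.7) and (2.2) give

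$$\|\zeta\|^2=E[\eta Y_s]\le K\|\zeta\|D(s)^{1/2},\qquad\text{so}\qquad \eta\Gamma(s)\eta^\top\le KD(s).$$

Let $\omega(s)$ be the minimum of $\eta'\Gamma(s)\eta'^\top$ over unit rows $\eta'$ annihilating $\mathcal V$. Since $\mathcal O_T=0$, monotonicity and compactness give $\omega(s)\to\infty$ as $s\to0$. For small $t$ the row $\eta\gamma(t)$ annihilates $\mathcal V$. Thus (2.4) gives $\eta\Gamma(s)\eta^\top\ge\omega(s/a)D(s)$, a contradiction. Theorem 3.1 is proved. ∎

**Remark 3.7** Two examples show the role of the weights. Take $k=0$, $A=0$, and

$$N=-\lambda I,\qquad C=R+Q,\qquad P=-\lambda R-aQ,\qquad \lambda=a^{(1-\kappa)/2},\quad \kappa\ge0.$$

Then $\mathcal V=0$ and $\gamma_J=R+(\lambda/a)^JQ$. The letters are $R$, of weight $1$, and $Q$, of weight $-\kappa$.

*A staircase.* Let $\kappa>0$, $Q=e_1e_n^\top$, $Re_i=e_{i+1}$ for $i<n$, and $Re_n=0$. The nonzero words containing $Q$ are

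$$R^iQ(R^{n-1}Q)^jR^l=e_{i+1}e_{n-l}^\top,\qquad 0\le i,l<n,\quad j\ge0,$$

with weights $i+l-\kappa+j(n-1-\kappa)$. If $\kappa\ge n-1$, then $\mathcal W=\mathbb R^n$. If $\kappa<n-1$, such a word is nilpotent unless $i+l=n-1$, and in that case its weight is positive. So (NR) holds. In both cases, for every $T$,

$$\mathcal N_T=\mathbb Re_1,\qquad \dim\mathcal K_T=\min(n,\lfloor\kappa\rfloor+1).$$

One more direction becomes approximately controllable each time $\lambda^2$ reaches one of $1,a^{-1},\dots,a^{2-n}$. For $n=1$ the system is null controllable but not exactly controllable. For $n\ge2$ and $\kappa\ge n-1$ it is approximately controllable but not null controllable.

*A minimal time.* Let $n=2$, $\kappa=0$, $Q=e_1e_1^\top$ and $R=e_2e_1^\top$. Now $\mathcal W=\mathbb Re_1$, and (NR) fails. Equation (2.4) gives $\Gamma_{11}(a^JT)=e^{J(1-a)T}$ and

$$\sup_s\eta\Gamma(s)\eta^\top=|\eta|^2+\sum_{J\ge0}(a^{-J/2}\eta_1+\eta_2)^2\int_{I_J}\Gamma_{11}(t)\,dt.$$

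The sum is infinite for all $\eta\ne0$ exactly when $ae^{(1-a)T}\ge1$. So the system is approximately controllable if and only if

$$T\ge\frac{\log(1/a)}{1-a}.$$

Thus (NR) cannot simply be omitted. In the resonant cases not covered by assertion 4, Lemma 2.2(b) remains an exact criterion, but we do not have an algebraic one.

## 4. Scalar linear quadratic case

Let $\tau\in C^1[0,T]$ be deterministic, with $\tau(0)=0$, $\tau'>0$, and $\tau(t)<t$ for $t>0$. In this section $a=\tau'(0)\in(0,1]$. For real constants with $H\ne0$, consider

$$\begin{aligned}dX_t&=(AX_t+BX_{\tau(t)}+Cu_t+Pu_{\tau(t)})dt+\sigma_tdW_t,\qquad X_0=x,\\ \sigma_t&=DX_t+FX_{\tau(t)}+Hu_t+Nu_{\tau(t)}.\end{aligned}\tag{4.1}$$

For $\tau(t)=at$ this is the state equation of [1, Section 4]. Put $V(x)=\inf_uEX_T^2$. Up to a constant factor, $V$ is the limit of the optimal cost in [1] as the running weights tend to zero.

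Let $S\phi=\phi\circ\tau$ and $\theta=\tau^{-1}$. The adjoint of $S$ in $L^2(0,T)$ is $S^*\phi=\theta'\cdot(\phi\circ\theta)\mathbf 1_{[0,\tau(T)]}$. Define deterministic functions $p,q$ on $(0,T]$ by

$$-p'=Ap+Dq+S^*(Bp+Fq),\qquad Cp+Hq+S^*(Pp+Nq)=0,\qquad p(T)=1.\tag{4.2}$$

They are determined successively on the intervals $(\tau^{j+1}(T),\tau^j(T)]$, with $p$ continuous. Put $\mathcal I_s=\int_s^Tq^2/p^2\,dt$, where $0/0=0$ and $c/0=\infty$ for $c>0$.

**Theorem 4.1**

1. If $\mathcal I_0<\infty$, then $p(0+)$ exists and $V(x)=x^2p(0+)^2e^{-\mathcal I_0}$. Otherwise $V\equiv0$.
2. If $N^2<aH^2$ and $T$ is small, then $V(x)>0$ for all $x\ne0$.
3. If $N^2>aH^2$ and $CN\ne PH$, then, for every $T$, each $x$ is steered to $0$ by a deterministic control with $\sigma\equiv0$.
4. If $\tau(t)=at$, $N^2=aH^2$ and $CN\ne PH$, then $V\equiv0$ for every $T$.

***Proof:*** Put

$$Y_s=p(s)X_s+\int_{\tau(s)}^s\big[S^*(Bp+Fq)(t)\,X_t+S^*(Pp+Nq)(t)\,u_t\big]dt.$$

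Since $\tau'(s)(S^*\phi)(\tau(s))=\phi(s)$, equations (4.1) and (4.2) give

$$dY=-q\sigma\,dt+p\sigma\,dW,\qquad Y_T=X_T.\tag{4.3}$$

Also $\int_s^T|S^*\phi|\le\int_s^T|\phi|$, so

$$|p(s)-1|\le K\int_s^T(|p|+|q|)\,dt.\tag{4.4}$$

If $q\in L^2$, Gronwall's inequality shows that $p$ is bounded. Then $p'\in L^1$, and $p(0+)$ exists. If $\mathcal I_s<\infty$, we write $|q|=|q/p|\,|p|$ in (4.4) and obtain

$$\sup_{[s,T]}|p|+\int_s^T|q|\,dt\le Ke^{K\sqrt{\mathcal I_s}}.\tag{4.5}$$

In particular, $\mathcal I_0<\infty$ implies that $p$ is bounded and $q\in L^2$.

*Assertion 1.* The lower bound uses the duality of mean-variance hedging [13]. If $\mathcal I_0<\infty$, then $Y_s\to p(0+)x$ in $L^2$ as $s\to0$. Let $M$ be the stochastic exponential of $\int(q/p)\,dW$. By (4.3), $E[M_TX_T]=p(0+)x$. Since $EM_T^2=e^{\mathcal I_0}$, the Cauchy–Schwarz inequality gives the lower bound.

For the upper bound, take $u=0$ on $[0,s]$. Because $H\ne0$, any square integrable adapted $\sigma$ on $(s,T]$ is realized by solving for $u$ in finitely many steps. Choose $\sigma=qY/(p^2+\varepsilon)$. Then (4.3) gives

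$$\frac d{dt}EY_t^2\le-\frac{q^2}{p^2+\varepsilon}EY_t^2.$$

Letting $\varepsilon\downarrow0$ yields $V(x)\le e^{-\mathcal I_s}EY_s^2$. If some $\mathcal I_s$ with $s>0$ is infinite, we are done. Otherwise let $s\downarrow0$. When $\mathcal I_0<\infty$, this gives the stated value. When $\mathcal I_0=\infty$, it gives $0$, because (4.5) implies $EY_s^2\le Ke^{K\sqrt{\mathcal I_s}}$.

*Assertion 2.* We have $\|S^*\|\le(\min_{[0,T]}\tau')^{-1/2}$. So $|N/H|\,\|S^*\|$ stays below a constant less than $1$ for small $T$. The second equation of (4.2) then gives $\|q\|_{L^2(s,T)}\le K\sqrt T\sup_{[s,T]}|p|$. By (4.4),

$$\sup_{[s,T]}|p-1|\le KT\sup_{[s,T]}|p|,$$

with $K$ independent of $s$ and of small $T$. Hence $1/2\le p\le3/2$ and $\mathcal I_0<\infty$ for small $T$, and assertion 1 applies.

*Assertions 3 and 4.* We first show that $q\notin L^2$. Put $w=-H/N$ and $d_j=\max_{[0,T]}(\tau^j)'$. The chain rule gives $\limsup d_j^{1/j}\le a$. Under either set of hypotheses, $w^{2j}d_j$ is bounded and $\sum_j|w|^jd_j<\infty$.

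Suppose that $q\in L^2$, so that $p$ is bounded. Put $p_j(r)=w^j(\tau^j)'(r)p(\tau^j(r))$, define $q_j$ in the same way, and set $p_{-1}=q_{-1}=0$. On $(\tau(T),T]$, the second equation of (4.2) gives

$$Cp_j+wPp_{j-1}+H(q_j-q_{j-1})=0\qquad(j\ge0).$$

Summing over $j\le J$, we obtain

$$(C+wP)\sum_{j<J}p_j+Cp_J+Hq_J=0.$$

Here $p_J\to0$ uniformly, and $\|q_J\|_{L^2}^2\le w^{2J}d_J\int_0^{\tau^J(T)}q^2\to0$. Since $C+wP\ne0$, the continuous function $f=\sum_jp_j$ vanishes on $[\tau(T),T]$. But

$$f(T)-w\tau'(T)f(\tau(T))=p(T)=1,$$

a contradiction. So $q\notin L^2$, hence $\mathcal I_0=\infty$. This proves assertion 4.

For assertion 3, let $u$ be deterministic, and let $y'=Ay+BSy+Cu+PSu$ with $y(0)=0$. Define

$$\mathcal Tu=(\sigma,y(T))\in L^2(0,T)\times\mathbb R,\qquad \sigma=Dy+FSy+(H+NS)u.$$

The operator $\tilde S\phi=(\phi\circ\theta)\mathbf 1_{[0,\tau(T)]}$ satisfies $S\tilde S=I$ and $\|\tilde S^j\|^2\le d_j$. So $(H+NS)\tilde S=N+H\tilde S$ is invertible, and $H+NS$ is onto.

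A compact perturbation of an operator with closed range of finite codimension again has closed range [14, Theorem IV.5.26]. The map $u\mapsto y$ is compact into $C[0,T]$. Hence $\mathcal T$ has closed range.

Let $(\phi,c)$ be orthogonal to this range. For $u$ vanishing near $0$, the computation behind (4.3) gives $y(T)=-\int_0^Tq\sigma\,dt$. Moreover, $\sigma$ runs through all $L^2$ functions vanishing near $0$. Thus $\phi=cq$. Since $q\notin L^2$, we get $c=0$ and $\phi=0$. So $\mathcal T$ is onto.

Choose $u$ so that $\mathcal Tu$ cancels the pair $(\sigma,y(T))$ of the uncontrolled deterministic motion from $x$. The resulting deterministic path has $\sigma\equiv0$, so it solves (4.1), and it ends at $0$. ∎

## References

1. Y. Li and Y. Han, Stochastic maximum principle for control system with time-varying delay, arXiv:2401.07520.
2. S. Peng, Backward stochastic differential equation and exact controllability of stochastic control systems, *Progr. Natur. Sci.* 4 (1994).
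3. F. Liu and S. Peng, On controllability for stochastic control systems when the coefficient is time-variant, *J. Syst. Sci. Complex.* 23 (2010).
4. Y. Wang, D. Yang, J. Yong and Z. Yu, Exact controllability of linear stochastic differential equations and related problems, arXiv:1603.07789.
5. R. Buckdahn, M. Quincampoix and G. Tessitore, A characterization of approximately controllable linear stochastic differential equations, in *Stochastic Partial Differential Equations and Applications VII*, 2006.
6. D. Goreac, A Kalman-type condition for stochastic approximate controllability, *C. R. Math. Acad. Sci. Paris* 346 (2008).
7. Q. Lü and Y. Wang, A unified Kalman-type classification of controllability for linear stochastic systems, arXiv:2610.14975.
8. J. Klamka, Stochastic controllability of systems with variable delay in control, *Bull. Polish Acad. Sci. Tech. Sci.* 56 (2008).
9. J. Xu and H. Zhang, Exact controllability of discrete-time stochastic system with multiplicative noise, arXiv:2312.17577.
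10. T. Kato and J. B. McLeod, The functional-differential equation $y'(x)=ay(\lambda x)+by(x)$, *Bull. Amer. Math. Soc.* 77 (1971).
11. Z. Artstein, Linear systems with delayed controls: a reduction, *IEEE Trans. Automat. Control* 27 (1982).
12. H. Radjavi and P. Rosenthal, *Simultaneous Triangularization*, Springer, 2000.
13. M. Schweizer, Approximation pricing and the variance-optimal martingale measure, *Ann. Probab.* 24 (1996).
14. T. Kato, *Perturbation Theory for Linear Operators*, 2nd ed., Springer, 1976.
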